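\documentclass[journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Symmetric Codes Achieve Capacity\\ on Wideband Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that symmetry, with no assumption of linearity or recursive structure, is enough for a code to reach the Shannon limit $E_b/N_0=\ln 2$ of the Gaussian channel.
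Consider a code with $e^L$ codewords that is an orbit of a finite group of isometries.
Let $D$ be the least dimension of a nonzero subspace that is orthogonal to a codeword and invariant under its stabilizer.
If $L\to\infty$ and $D/L\to\infty$, then the normalized mean-square decoding error tends to $0$ at every $E_b/N_0>\ln 2$.

It follows that doubly transitive binary linear codes achieve capacity under bit-MAP decoding, on both the Gaussian channel and the binary symmetric channel, whenever the dimension tends to infinity and the rate tends to $0$, at any speed.
The main tool is a new, basis-free inequality of Kahn--Kalai--Linial type for convex Lipschitz functions of a Gaussian vector.
It also gives superconcentration for the maximum of a Gaussian process whose index set has an irreducible symmetry group and whose squared width is small compared with the dimension.
\end{abstract}

\section{Introduction}

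\subsection{Overview}
Kudekar, Kumar, Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu and Urbanke~\cite{KKMPSU} proved that doubly transitive linear codes of limiting rate in $(0,1)$ achieve capacity on erasure channels under bitwise maximum a posteriori (bit-MAP) decoding.
In their argument, symmetry makes the decoding transition sharp, and an area theorem places it at capacity.

Symmetry is not the only hypothesis at work there.
Linearity makes the recovery of a bit a yes-or-no event, and the erasure channel makes that event monotone.
The Kahn--Kalai--Linial (KKL) theorem~\cite{KKL} is used through these two facts.
The authors ask whether their approach extends to other channels, where both facts are lost.
They also treat rates $r\to0$, for which their erasure argument needs $r\log N\to\infty$ at blocklength $N$.

This article extends the approach to the Gaussian channel in the wideband regime, where the rate tends to $0$ and the cost of a code is its energy per bit.
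Convexity takes the place of monotonicity, and linearity is not needed.

\begin{theorem*}
Let $\cC$ be the orbit of a unit vector $x\in\R^N$ under a finite group of orthogonal maps, and put $L=\ln|\cC|$.
Let $D$ be the least dimension of a nonzero subspace of $x^\perp$ that is invariant under the stabilizer of $x$.
Along any sequence with $L\to\infty$ and $D/L\to\infty$, the minimum mean-square error in estimating the codeword from the output of the Gaussian channel tends to $0$ at every fixed $E_b/N_0>\ln2$.
\end{theorem*}

Theorem~\ref{thm:main} is a non-asymptotic version, which also covers complex signal sets.
A doubly transitive binary linear code has $D=N-1$.
Hence all such codes with growing dimension and vanishing rate achieve capacity on the Gaussian channel under bit-MAP decoding.
We deduce the same for the binary symmetric channel (BSC), and we obtain block-MAP decoding when the relative distance is bounded below.
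The Gaussian result also applies to doubly transitive codes over $\mathbb{Z}_q$ with phase-shift keying.

\subsection{Codes of Vanishing Rate}
Orthogonal signals reach the limit $\ln 2$~\cite{Golay}, but they use exponentially many dimensions.
For codes with larger correlations, the usual analysis needs the distance distribution.
Using weight estimates, Abbe, Shpilka and Wigderson~\cite{ASW} showed that the Reed-Muller code $\mathrm{RM}(v,n)$ achieves capacity on the BSC when $v=o(n)$.
Sberlo and Shpilka~\cite{SS} reached $v\le\gamma n$ for a small constant $\gamma$.

Niles-Weed and Zadik~\cite{NWZ} gave a general second-moment criterion for a spherical code to have an all-or-nothing transition at the Shannon limit.
It allows about $|\cC|^{1/3}$ codewords to have correlation at least $1/2$ with a given one.
Symmetric codes can violate this.
For $\gamma<1/2$, the words of $\mathrm{RM}(\gamma n,n)$ that vanish on a hyperplane supply $|\cC|^{\gamma-o(1)}$ such codewords.
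Our proof uses no information about distances.

At constant rates, Reed-Muller codes achieve capacity on all binary memoryless symmetric (BMS) channels~\cite{RP,AS}.
These proofs, and their extension in~\cite{PR}, use the nesting of short codes inside long ones.
From double transitivity alone, Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU} obtain vanishing bit error at constant rates below one minus the Bhattacharyya parameter, and they ask whether it guarantees more.
On a very noisy BSC their threshold is about $69\%$ of capacity.
We reach capacity, but only for rates tending to $0$.

\subsection{Outline of the Proof}
The posterior mean of the codeword is the gradient of a convex function $f$ of the noise.
The slope of the mean-square error is proportional to the mean squared Hessian of $f$.
So the transition is sharp if $\nabla f$ has little Hermite weight at low degrees.

Two facts are available.
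The Hessian is positive semidefinite with small trace, so it has effective rank $O(L)$ at a typical point.
By symmetry, the distribution of the gradient is spread over at least $D$ directions.
We show that, when $D\gg L$, these facts rule out low-degree components.
To do so, we contract the $k$-th Hermite tensor with Gaussian vectors until a matrix is left, and we test that matrix against the Hessian.
A fixed choice of contracted slots can leave a matrix of large norm.
The key step, Lemma~\ref{lem:split}, splits the tensor into pieces that each admit a good choice.

Section~\ref{sec:prelim} sets up the channel and the area theorem.
Section~\ref{sec:convex} proves the inequality for convex functions, and Section~\ref{sec:main} derives the coding theorem.
Applications are in Section~\ref{sec:app}.
Section~\ref{sec:disc} covers related inequalities and the limits of the result.

\section{Preliminaries}
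\label{sec:prelim}
We use the following conventions.
\begin{itemize}
\item Logarithms are natural, and entropies are in nats.
\item $C$ denotes an absolute constant that may change from line to line.
\item For a vector, matrix or tensor, $|\cdot|$ is the Euclidean norm of the array of entries. The operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order.
\item $[k]=\{1,\dots,k\}$.
\item For $t\ge0$,
\[
\eta(t)\triangleq\frac{\log\log(t+16)}{\log(t+16)}.
\]
This function decreases to $0$. Both $\eta(\sqrt t)$ and $\eta(t/4)$ are at most $C\eta(t)$.
\end{itemize}

\subsection{Group Codes}
Let $\F$ be $\R$ or $\mathbb{C}$, and let $N\ge2$.
We regard $\F^N$ as a real Euclidean space with $\ip{u}{v}=\mathrm{Re}\,u^*v$.
For a unit vector $x$, let $x^\perp$ be the orthogonal complement of $\F x$.

\begin{definition}
A \emph{group code}~\cite{Slepian} is an orbit $\cC=\cG x$ with $|\cC|\ge2$, where $x$ is a unit vector and $\cG$ is a finite group of $\F$-linear isometries.
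Its \emph{symmetry dimension} $D$ is the least dimension of a nonzero real subspace of $x^\perp$ that is invariant under the stabilizer $\cG_x$.
We write $L\triangleq\log|\cC|$.
\end{definition}

A nonzero subgroup of $\mathbb{Z}_q^N$ is \emph{doubly transitive} if the coordinate permutations that preserve it act transitively on ordered pairs of distinct coordinates.
We transmit a word $b$ as the unit vector $N^{-1/2}(e^{2\pi\mathrm{i}b_j/q})_{j\in[N]}$, taking $\F=\R$ when $q=2$.

\begin{proposition}
\label{prop:2trans}
The image of a doubly transitive subgroup of $\mathbb{Z}_q^N$ is a group code with $D\ge N-1$.
\end{proposition}
\begin{IEEEproof}
Let $\cG$ be generated by the permutations of the code and by the translations by codewords, which act as diagonal matrices.
Let $x$ be the image of the zero word.
Its stabilizer contains the permutations.
A doubly transitive group acts irreducibly on the space $U$ of real vectors with sum zero~\cite[Sec.~2.3]{Serre}.
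Now $x^\perp$ is $U$ or $U\oplus\mathrm{i}U$.
A nonzero invariant subspace therefore projects onto one of the summands, which has dimension $N-1$.
\end{IEEEproof}

\subsection{The Mean-Square Error and the Area Theorem}
Let $X$ be uniform on a group code, and let
\[
Y=\sqrt s\,X+Z,
\]
where $Z$ has independent standard normal real coordinates.
Then $E_b/N_0=(s/2L)\log2$, so the Shannon limit is $s=2L$.
Put
\begin{align*}
m&\triangleq\E[X\mid Y], & \Sigma&\triangleq\Cov(X\mid Y),\\
h(s)&\triangleq\E|X-m|^2, & H(s)&\triangleq H(X\mid Y).
\end{align*}
The function $h$ takes values in $[0,1]$ and plays the role of the EXIT function in~\cite{KKMPSU}.
We use two known identities, valid for any finite input set.

\begin{proposition}
\label{prop:area}
For $s>0$:
\begin{enumerate}[a)]
\item \emph{(\cite{GSV})} $H(s)=\frac12\int_s^\infty h(t)\,dt$. In particular, the \emph{area theorem} $\int_0^\infty h(t)\,dt=2L$ holds.
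\item \emph{(\cite{PP})} $h'(s)=-\E|\Sigma|^2$.
\end{enumerate}
\end{proposition}

Decompose the posterior mean as
\[
m=\alpha X+\beta\,\mathrm{i}X+m^\perp,
\]
with $\alpha,\beta\in\R$ and $m^\perp\in X^\perp$, where $\beta=0$ if $\F=\R$.
Since $\E|m|^2=\E\alpha=1-h$, we have
\begin{equation}
\label{eq:three}
h(1-h)=\Var\alpha+\E\beta^2+\E|m^\perp|^2 .
\end{equation}
An identity of this kind for a single bit is central to~\cite{RP}.
The group $\cG$ is transitive on $\cC$, so the law of $(\alpha,\beta,|m^\perp|,|\Sigma|)$ is unchanged by conditioning on $X=x$.

The first two terms in \eqref{eq:three} are small on average, whatever the value of $D$.
This is a form of overlap concentration, and the proof adapts standard arguments~\cite{Nishimori,BM}.

\begin{proposition}
\label{prop:overlap}
For every group code and every $S\ge1$,
\[
\int_0^S\big(\Var\alpha+\E\beta^2\big)\,ds\le CS^{3/4}.
\]
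\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:overlap}.
\end{IEEEproof}

\subsection{Capacity-Achieving Codes}
When the rate vanishes, the gap to capacity has to be measured relative to the rate, as in~\cite{ASW}.

\begin{definition}
Consider binary linear codes of lengths $N_n$, dimensions $K_n$ and rates $r_n=K_n/N_n\to0$.
They \emph{achieve capacity} on a family of channels under bit-MAP decoding if, for each fixed $\eps>0$, the average bit error probability tends to $0$ on the channel of the family with capacity $(1+\eps)r_n$ bits.
For block-MAP decoding, the same is required of the block error probability.
\end{definition}

\section{Sharp Thresholds for Convex Functions}
\label{sec:convex}
In this section, $Z$ is a standard Gaussian vector in $\R^N$ and $f\colon\R^N\to\R$ is $1$-Lipschitz.
Let $T_k$ be the $k$-th derivative of $z\mapsto\E f(z+Z)$ at $0$.
It is a symmetric tensor of order $k$.
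Put
\[
w_k\triangleq|T_k|^2/(k-1)!\,.
\]

A tensor of order $k$ has $k$ indices, which we call \emph{slots}.
For $I\subseteq[k]$, let $R_{(I)}$ be the tensor $R$ written as a matrix whose rows are indexed by the slots in $I$.
Put $\|R\|_I\triangleq\|R_{(I)}\|$.
We omit the braces around $I$.

Parseval's identity for the Hermite expansion~\cite{Janson} gives
\begin{align}
\Cov(\nabla f(Z))&=\sum_{k\ge2}\frac{(T_k)_{(1)}(T_k)_{(1)}\T}{(k-1)!},\label{eq:cov}\\
\Var f(Z)&=|\E\nabla f(Z)|^2+\sum_{k\ge2}\frac{w_k}{k}.\label{eq:var}
\end{align}
In particular, $\sum_{k\ge2}w_k=\tr\Cov(\nabla f(Z))\le1$.
If $f$ is smooth with bounded Hessian, then also
\begin{equation}
\E|\nabla^2f(Z)|^2=\sum_{k\ge2}(k-1)w_k.\label{eq:hess}
\end{equation}

\begin{theorem}
\label{thm:convex}
Let $f$ be convex and $1$-Lipschitz.
Suppose that
\[
\E\ip{Z}{\nabla f(Z)}\le A,\qquad \Cov(\nabla f(Z))\preceq\sigma^2I,
\]
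where $A,\sigma>0$ and $\delta\triangleq A\sigma<1$.
\begin{enumerate}[a)]
\item With $p=\lceil\log(1/\delta)\rceil$, every $k\ge2$ satisfies
\[
w_k\le2\delta\,(k^6\sqrt p)^{k-2}.
\]
\item $\Var f(Z)\le|\E\nabla f(Z)|^2+C\eta(1/\delta)$.
\item If $f$ is smooth with bounded Hessian, then
\[
\tr\Cov(\nabla f(Z))\le\sqrt\delta+C\eta(1/\delta)\,\E|\nabla^2f(Z)|^2.
\]
\end{enumerate}
\end{theorem}

Part c) improves the Poincar\'e inequality for $\nabla f$ by an almost logarithmic factor, as the KKL theorem does for boolean functions.
For smooth $f$, integration by parts gives $\E\ip{Z}{\nabla f(Z)}=\E\tr\nabla^2f(Z)$.

\subsection{Two Lemmas on Tensors}
Write $R[\xi]$ for the contraction of the last slot of $R$ with a vector $\xi$.
If $\xi$ is Gaussian, then slot $j$ of $R[\xi]$ is controlled by two norms of $R$.

\begin{lemma}
\label{lem:contract}
Let $R$ have order $k\ge3$, let $J\subseteq[k-1]$, and let $\tau>0$.
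Suppose that $\|R\|_j\le\tau$ and $\|R\|_{j,k}\le\tau$ for all $j\in J$.
Let $\xi$ be standard Gaussian, and let $p\ge1$ be an integer.
Then there is a tensor $R'$, a measurable function of $R$ and $\xi$, such that
\begin{gather*}
\|R'\|_j\le8\sqrt p\,\tau\quad\text{for all }j\in J,\qquad \E|R'|^2\le|R|^2,\\
\big(\E|R[\xi]-R'|^2\big)^{1/2}\le6k\,4^{-p}|R|.
\end{gather*}
\end{lemma}
\begin{IEEEproof}
This is a truncated form of the noncommutative Khintchine inequality. See Appendix~\ref{app:contract}.
\end{IEEEproof}

Bounds on single slots do not imply bounds on $\|R\|_{j,k}$.
The next lemma shows that, after splitting $R$, each piece has at most one bad slot $j$.

\begin{lemma}
\label{lem:split}
Let $R$ have order $k\ge3$, let $\tau>0$, and suppose that $\|R\|_j\le\tau$ for all $j\in[k-1]$.
Then $R=R_1+\dots+R_{k-1}$, where each $R_\ell$ is a measurable function of $R$ with $|R_\ell|\le k|R|$ and
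\[
\|R_\ell\|_j\le k\tau,\qquad\|R_\ell\|_{j,k}\le k\tau
\]
for all $j\in[k-1]\setminus\{\ell\}$.
\end{lemma}
\begin{IEEEproof}
Fix $\ell\in[k-1]$.
The singular value decomposition of $R_{(\ell,k)}$ gives $R=\sum_aU_a\otimes V_a$.
Here the $U_a$ are orthonormal tensors on the slots $\ell,k$, and the $V_a$ are orthogonal tensors on the other slots.
Let $\mathcal{A}=\{a:|V_a|>\tau\}$ and
\[
S_\ell\triangleq\sum_{a\in\mathcal{A}}U_a\otimes V_a.
\]
Clearly $|S_\ell|\le|R|$.
View $U_a$ as a matrix with row slot $\ell$ and column slot $k$.
Then
\begin{equation}
\label{eq:gram}
\sum_a|V_a|^2\,U_aU_a\T=R_{(\ell)}R_{(\ell)}\T\preceq\tau^2I.
\end{equation}
The terms of \eqref{eq:gram} with $a\notin\mathcal{A}$, together with the definition of $\mathcal{A}$, give
\begin{equation}
\label{eq:own}
\|R-S_\ell\|_\ell\le\tau,\qquad\|R-S_\ell\|_{\ell,k}\le\tau.
\end{equation}
The terms with $a\in\mathcal{A}$ give
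\begin{equation}
\label{eq:U}
\sum_{a\in\mathcal{A}}U_aU_a\T\preceq I.
\end{equation}

Now let $j\in[k-1]\setminus\{\ell\}$.
View $V_a$ as a matrix with row slot $j$, or as a column vector if $k=3$.
The $U_a$ are orthonormal, so
\begin{equation}
\label{eq:V}
(S_\ell)_{(j)}(S_\ell)_{(j)}\T=\sum_{a\in\mathcal{A}}V_aV_a\T\preceq R_{(j)}R_{(j)}\T\preceq\tau^2I.
\end{equation}
Up to the order of rows and columns, $(S_\ell)_{(j,k)}$ is the sum of Kronecker products
\[
\sum_{a\in\mathcal{A}}U_a\T\otimes V_a=\sum_{a\in\mathcal{A}}(I\otimes V_a)(U_a\T\otimes I).
\]
A sum $\sum_aP_aQ_a$ is a block row times a block column.
Its norm is therefore at most $\|\sum_aP_aP_a\T\|^{1/2}\|\sum_aQ_a\T Q_a\|^{1/2}$.
With \eqref{eq:U} and \eqref{eq:V}, we get
\begin{equation}
\label{eq:other}
\|S_\ell\|_j\le\tau,\qquad\|S_\ell\|_{j,k}\le\tau.
\end{equation}

Set $R_\ell=S_\ell$ for $2\le\ell\le k-1$, and set $R_1=R-\sum_{\ell\ge2}S_\ell$.
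For $\ell\ge2$, the claim is \eqref{eq:other}.
For $\ell=1$ and $2\le j\le k-1$, write
\[
R_1=(R-S_j)-\sum_{\ell\ge2,\ \ell\ne j}S_\ell,
\]
and apply \eqref{eq:own} to the first term and \eqref{eq:other} to the others.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:convex}}
Fix $k\ge2$.
Write $Z=(\xi_1+\dots+\xi_k)/\sqrt k$, where the $\xi_j$ are independent standard Gaussian vectors.
Let $\mathcal{F}_j$ be the $\sigma$-algebra generated by $\xi_{j+1},\dots,\xi_k$.
For $j\in[k]$, define
\begin{align*}
f_j(z)&\triangleq\E f\Big(z+\frac{\xi_1+\dots+\xi_j}{\sqrt k}\Big),\\
G_j&\triangleq\nabla^jf_j\Big(\frac{\xi_{j+1}+\dots+\xi_k}{\sqrt k}\Big).
\end{align*}
Each $f_j$ is smooth, convex and $1$-Lipschitz.
The tensor $G_j$ is symmetric and $\mathcal{F}_j$-measurable.
We have $G_k=T_k$ and $G_1=\E[\nabla f(Z)\mid\mathcal{F}_1]$.
For $j\ge2$, Gaussian integration by parts gives
\begin{equation}
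\label{eq:ibp}
G_j=\sqrt k\,\E[G_{j-1}\otimes\xi_j\mid\mathcal{F}_j].
\end{equation}
Since $|G_1|\le1$, Bessel's inequality yields $|G_j|\le k^{(j-1)/2}$.
By convexity, $G_2\succeq0$.
By \eqref{eq:ibp} and $\E[\xi_2\mid Z]=Z/\sqrt k$,
\begin{equation}
\label{eq:trace}
\E\tr G_2=\sqrt k\,\E\ip{\nabla f(Z)}{\xi_2}=\E\ip{\nabla f(Z)}{Z}\le A.
\end{equation}

Call a random tensor $R$ \emph{$\tau$-flat} if almost surely $\|R\|_i\le\tau$ for every slot $i$, except possibly one non-random slot.
Write $|R|_2=(\E|R|^2)^{1/2}$ and $\Gamma=k^6\sqrt p$.

\emph{Claim.}
For $2\le j\le k$, every square-integrable, $\mathcal{F}_j$-measurable, $\tau$-flat tensor $R$ of order $j$ satisfies
\begin{equation}
\label{eq:claim}
\E\ip{G_j}{R}\le\Gamma^{j-2}\big(A\tau+4^{-p}|R|_2\big).
\end{equation}

For $j=2$, the tensor $R$ is a matrix with $\|R\|\le\tau$.
Thus $\ip{G_2}{R}\le\tau\tr G_2$, and \eqref{eq:trace} proves the claim.

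Let $j\ge3$, and assume the claim for $j-1$.
Since $G_j$ is symmetric, we may permute the slots of $R$ so that the exceptional slot is the last.
Lemma~\ref{lem:split} gives $R=\sum_{\ell<j}R_\ell$.
Conditionally on $\mathcal{F}_j$, apply Lemma~\ref{lem:contract} to $R_\ell$ and $\xi_j$, with $J=[j-1]\setminus\{\ell\}$.
This produces an $\mathcal{F}_{j-1}$-measurable tensor $R'_\ell$ of order $j-1$.
It is $8k\sqrt p\,\tau$-flat, with exceptional slot $\ell$, and
\[
|R'_\ell|_2\le k|R|_2,\qquad|R_\ell[\xi_j]-R'_\ell|_2\le6k^24^{-p}|R|_2.
\]
By \eqref{eq:ibp}, the induction hypothesis and the bound on $|G_{j-1}|$,
\begin{align*}
\E\ip{G_j}{R}&=\sqrt k\sum_{\ell<j}\E\ip{G_{j-1}}{R_\ell[\xi_j]}\\
&\le k^{3/2}\,\Gamma^{j-3}\big(8k\sqrt p\,A\tau+k4^{-p}|R|_2\big)\\
&\qquad+k^{3/2}k^{(j-2)/2}\,6k^24^{-p}|R|_2\\
&\le\Gamma^{j-3}\big(8k^{5/2}\sqrt p\,A\tau+7k^44^{-p}|R|_2\big).
\end{align*}
Here $k\ge3$, so $8k^{5/2}$ and $7k^4$ are both at most $k^6$.
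This proves \eqref{eq:claim}.

By \eqref{eq:cov} and symmetry, $T_k$ is $\sigma\sqrt{(k-1)!}$-flat.
Also $|T_k|\le\sqrt{(k-1)!}$.
The claim with $j=k$ and $R=T_k$ gives
\[
|T_k|^2\le\Gamma^{k-2}\sqrt{(k-1)!}\,(\delta+4^{-p}).
\]
Since $4^{-p}\le\delta$, part a) follows.

For b) and c), put $d=\lfloor1/(20\,\eta(1/\delta))\rfloor$.
As $\delta\to0$, we have $d\log p=(\frac1{20}+o(1))\log(1/\delta)$.
So there is an absolute $\delta_0>0$ such that, for $\delta\le\delta_0$, we have $2\le d\le p$ and
\[
\sum_{k=2}^dw_k\le2\delta\,p^{1+6.5d}\le\delta\,p^{8d}\le\sqrt\delta.
\]
The terms with $k>d$ contribute at most $1/d$ to \eqref{eq:var}.
By \eqref{eq:hess}, they contribute at most $\E|\nabla^2f(Z)|^2/d$ to $\sum_kw_k$.
Since $\sqrt\delta$ and $1/d$ are at most $C\eta(1/\delta)$, both parts follow for $\delta\le\delta_0$.
For $\delta>\delta_0$, the quantity $\eta(1/\delta)$ is bounded below, and both parts follow directly from \eqref{eq:var} and \eqref{eq:hess}.
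\hfill\IEEEQED

\section{Main Results}
\label{sec:main}
We first show that the mean-square error spends little time away from $0$ and $1$.

\begin{theorem}
\label{thm:sharp}
For every group code of symmetry dimension $D$ and every $S>0$,
\[
\frac1S\int_0^Sh(s)(1-h(s))\,ds\le C\big(\eta(D/S)+S^{-1/4}\big).
\]
\end{theorem}
\begin{IEEEproof}
We may assume $1\le S<D$, since otherwise the right side exceeds $1$ for a suitable $C$.
In particular, $D\ge2$.

Fix $s\in(0,S]$.
Condition on $X=x$ and on the component $Z_0$ of the noise in $\F x$.
The remaining noise is standard Gaussian in $x^\perp$.
For $z\in x^\perp$, define
\[
f(z)\triangleq\frac1{\sqrt s}\log\sum_{v\in\cC}\exp\big(\sqrt s\,\ip{\sqrt s\,x+Z_0+z}{v}\big).
\]
If $P$ is the orthogonal projection onto $x^\perp$, then
\[
\nabla f=Pm=m^\perp,\qquad\nabla^2f=\sqrt s\,P\Sigma P.
\]
Thus $f$ is smooth, convex and $1$-Lipschitz, and $\tr\nabla^2f\le\sqrt S$.

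The stabilizer $\cG_x$ fixes $x$ and $Z_0$ and permutes $\cC$, so it preserves $f$.
The mean of $\nabla f$ is therefore a fixed vector in $x^\perp$, and it vanishes because $D\ge2$.
The covariance of $\nabla f$ commutes with $\cG_x$, so each of its eigenspaces has dimension at least $D$.
Its trace is at most $1$, so its eigenvalues are at most $1/D$.

Apply Theorem~\ref{thm:convex}c) with $A=\sqrt S$ and $\sigma=1/\sqrt D$, and average over $Z_0$.
With Proposition~\ref{prop:area}b), this gives
\[
\E|m^\perp|^2\le(S/D)^{1/4}+C\eta(D/S)\,s\,(-h'(s)).
\]
We have $\int_0^Ss(-h'(s))\,ds\le S$ and $(S/D)^{1/4}\le C\eta(D/S)$.
Integrating \eqref{eq:three} and using Proposition~\ref{prop:overlap} completes the proof.
\end{IEEEproof}

The area theorem now bounds the location of the transition.

\begin{theorem}
\label{thm:main}
For every group code with $e^L$ codewords and symmetry dimension $D$, and every $\eps\in(0,1]$,
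\[
h\big(2(1+\eps)L\big)\le\frac C\eps\big(\eta(D/L)+L^{-1/4}\big).
\]
In particular, if $L\to\infty$ and $D/L\to\infty$, then the mean-square error tends to $0$ at every fixed $E_b/N_0>\log2$.
\end{theorem}
\begin{IEEEproof}
The function $h$ is non-increasing and has area $2L$, so $h(4L)\le1/2$.
Let $s_0\le4L$ be the least $s\ge0$ with $h(s)\le1/2$.
Then
\[
\int_0^{s_0}(1-h)+\int_{s_0}^{4L}h\le2\int_0^{4L}h(1-h)\triangleq\Delta.
\]
Hence $s_0-\Delta\le\int_0^{s_0}h\le2L$.

Let $s=2(1+\eps)L$.
If $\Delta\le\eps L$, then $s-s_0\ge\eps L$, and monotonicity gives $h(s)\le\Delta/(\eps L)$.
If $\Delta>\eps L$, the same bound holds because $h\le1$.
Finally, bound $\Delta$ by Theorem~\ref{thm:sharp} with $S=4L$.
\end{IEEEproof}

Let $\rho$ be the minimum Euclidean distance of the code.
The codeword nearest to $m$ is correct unless $|X-m|\ge\rho/2$.
Therefore, on any channel, the block-MAP error probability satisfies
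\begin{equation}
\label{eq:block}
P_B\le4\,\E|X-m|^2/\rho^2.
\end{equation}

\section{Applications}
\label{sec:app}

\subsection{Doubly Transitive Binary Codes}
Every BMS channel $W$ is equivalent to a BSC with crossover probability $(1-\theta)/2$, where $\theta\in[0,1]$ is drawn independently of the input and shown to the receiver.
Put $\chi(W)\triangleq\E\theta^2$.
The capacity of $W$ in nats is
\begin{equation}
\label{eq:cap}
\sum_{j\ge1}\frac{\E\theta^{2j}}{2j(2j-1)}=\frac{\chi(W)}2+O(\E\theta^4).
\end{equation}

\begin{theorem}
\label{thm:binary}
Consider doubly transitive binary linear codes with dimensions $K_n\to\infty$ and rates $r_n\to0$.
\begin{enumerate}[a)]
\item They achieve capacity on the binary-input Gaussian channel under bit-MAP decoding.
\item Let $\eps>0$ be fixed, and let $W_n$ be BMS channels with $\chi(W_n)/2\ge(1+\eps)r_n\log2$.
Then the bit-MAP error probability on $W_n$ tends to $0$.
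In particular, the codes achieve capacity on the BSC under bit-MAP decoding.
\item If the relative minimum distances are bounded away from $0$, then a) and b) also hold under block-MAP decoding.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We drop the index $n$ and assume, as we may, that $\eps\le1$.
Write $X=B/\sqrt N$ with $B\in\{\pm1\}^N$.
Here $L=K\log2\to\infty$, and $D/L\to\infty$ by Proposition~\ref{prop:2trans}.
On any of the channels considered, transitivity gives
\[
\E\Var(B_i\mid Y)=\E|X-m|^2\quad\text{for every }i.
\]
The MAP error probability of $B_i$ is at most half of this quantity.
So it suffices to show that the mean-square error tends to $0$.
Part c) then follows from \eqref{eq:block}, because $\rho^2$ is four times the relative distance.

a) The Gaussian channel has capacity at most $s/(2N)$ nats per symbol.
A capacity of $(1+\eps)r$ bits therefore forces $s\ge2(1+\eps)L$, and Theorem~\ref{thm:main} applies.

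We record a consequence.
The codeword is determined by $K$ of its bits, and each has vanishing error probability.
By Fano's inequality,
\begin{equation}
\label{eq:equiv}
H(2(1+\eps)L)=o(L)\quad\text{for every fixed }\eps>0.
\end{equation}

b) Put $\chi=\chi(W)$, and consider one $\pm1$ input of variance $\nu$.
By Pinsker's inequality, its mutual information with the output of $W$ is at least $\chi\nu/2$.
On the Gaussian channel with signal-to-noise ratio $\chi$, the mutual information is at most $\frac12\log(1+\chi\nu)\le\chi\nu/2$.

Now replace Gaussian outputs by outputs of $W$, one coordinate at a time, and apply this comparison conditionally on the other outputs.
This is the usual tensorization of the more-capable order~\cite{KM}.
It yields
\begin{equation}
\label{eq:compare}
H(X\mid Y_W)\le H(N\chi),
\end{equation}
where $Y_W$ denotes the outputs of $W$.

We pass from entropy to bit error as in~\cite[Cor.~1]{HKMU}.
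Let $W'$ be $W$ followed by an erasure with probability $\eps/4$.
Then
\[
N\chi(W')\ge2(1-\eps/4)(1+\eps)L\ge2(1+\eps/2)L.
\]
So $H(X\mid Y_{W'})=o(L)$ by \eqref{eq:equiv} and \eqref{eq:compare}.
Restore the erased outputs one by one.
Restoring output $i$ lowers the conditional entropy by at least $\chi/2$ times the current mean-square error of $B_i$.
That error is at least $\E\Var(B_i\mid Y_W)$.
Hence
\[
\frac{\eps N}4\cdot\frac\chi2\cdot\E\Var(B_1\mid Y_W)\le H(X\mid Y_{W'})=o(L).
\]
Since $N\chi\ge2L$, the mean-square error on $W$ tends to $0$.

For a BSC of capacity $(1+\eps)r$ bits, $\theta$ is non-random and tends to $0$.
By \eqref{eq:cap}, the hypothesis of b) eventually holds with $\eps/2$ in place of $\eps$.
\end{IEEEproof}

The theorem covers all binary affine-invariant codes of growing dimension and vanishing rate.
These include extended primitive narrow-sense BCH codes, their duals, and $\mathrm{RM}(v,n)$ whenever $v\ge1$ and $(n/2-v)/\sqrt n\to\infty$.

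The same codes are asymptotically optimal for lossy compression.

\begin{corollary}
\label{cor:cover}
For doubly transitive binary linear codes with $K\to\infty$ and $K/N\to0$, the expected Hamming distance from a uniformly random word to the code is
\[
\frac N2-(1+o(1))\sqrt{\frac{NK\log2}2}.
\]
\end{corollary}
\begin{IEEEproof}
Let $U$ be uniform on $\{\pm1\}^N$.
Let $g(y)$ be the maximum of $\ip{y}{b}$ over the codewords $b\in\{\pm1\}^N$.
We must show that $\E g(U)=(1+o(1))\sqrt{2NL}$.
The upper bound is the maximal inequality for sub-Gaussian variables, and it holds for every code.

Let $Y$ be the output of the BSC with $N\theta^2=2(1+\eps)L$.
Then $\E g(Y)\ge N\theta$.
The relative entropy $\kappa$ of $Y$ with respect to $U$ is $N$ times the capacity, minus $I(X;Y)$.
By \eqref{eq:cap}, \eqref{eq:equiv} and \eqref{eq:compare}, we have $\kappa=(\eps+o(1))L$.
One flip changes $g$ by at most $2$.
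The bounded differences inequality and the transportation lemma~\cite{BLM} then give $\E g(Y)-\E g(U)\le\sqrt{2N\kappa}$.
Thus $\E g(U)\ge(1-\sqrt\eps-o(1))\sqrt{2NL}$, and $\eps$ is arbitrary.
\end{IEEEproof}

\subsection{Phase-Modulated Codes}
Proposition~\ref{prop:2trans} and Theorem~\ref{thm:main} give the following.

\begin{corollary}
Consider doubly transitive subgroups of $\mathbb{Z}_q^N$, where $q$ may depend on $N$, with $L\to\infty$ and $L/N\to0$.
With phase-shift keying on the complex Gaussian channel, the mean-square error tends to $0$ at every fixed $E_b/N_0>\log2$.
If $q$ is bounded, so does the symbol error probability.
\end{corollary}

This applies to generalized Reed-Muller codes over prime fields.
It also applies to the doubly transitive $\mathbb{Z}_4$-linear codes of~\cite{HKCSS} when their rate vanishes, although their binary images are in general nonlinear.

Another example is the set of polynomial-phase signals $e^{2\pi\mathrm{i}g(t)/q}$, $t\in\mathbb{Z}_q$, where $q$ is prime and $g$ ranges over the polynomials of degree at most $v=o(q/\log q)$.
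This range extends well past $v=\sqrt q$, where Weil's bound on the correlations becomes trivial.

\subsection{Maxima of Gaussian Processes}
Theorem~\ref{thm:convex} also has consequences outside coding theory.

\begin{corollary}
\label{cor:super}
Let $N\ge2$, and let $\mathcal{T}$ be a nonempty closed set of unit vectors in $\R^N$ that is invariant under an irreducible group of orthogonal maps.
Put $f(z)=\max_{v\in\mathcal{T}}\ip{z}{v}$ and $A=\E f(Z)$.
Then
\[
\Var f(Z)\le C\eta(N/A^2).
\]
\end{corollary}
\begin{IEEEproof}
The function $f$ is convex and $1$-Lipschitz, and $\ip{z}{\nabla f(z)}=f(z)$ almost everywhere.
Irreducibility gives $\E\nabla f(Z)=0$ and $\Cov(\nabla f(Z))\preceq I/N$.
Since $0<A\le\E|Z|<\sqrt N$, Theorem~\ref{thm:convex}b) applies with $\delta=A/\sqrt N$.
\end{IEEEproof}

The Poincar\'e inequality gives only $\Var f(Z)\le1$.
So the maximum is superconcentrated, in the sense of~\cite{Chatterjee}, as soon as $A^2=o(N)$.
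This condition cannot be dropped, as the full sphere shows.

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with Earlier Inequalities}
The inequalities of~\cite{KKL,Talagrand,BKS} gain a logarithm when the partial derivatives in some basis have $L^1$ norm much smaller than $L^2$ norm.
This mechanism also underlies the superconcentration results for norms in~\cite{Tikhomirov,PV}.
It does not help here, because in a gradual transition the posterior mean of a typical bit would be of constant size.

De, Nadimpalli and Servedio~\cite{DNS} prove an analogue of the KKL theorem for symmetric convex sets, which yields one influential direction.
Eldan~\cite{Eldan} exploits a Hessian of small trace to obtain mean-field approximations.
Theorem~\ref{thm:convex} combines such a trace bound with isotropy of the gradient.

The analysis of a matrix-valued Gaussian chaos through the norms $\|R\|_I$ goes back to Haagerup and Pisier~\cite{HP}.
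Lemma~\ref{lem:split} was suggested by two facts from quantum information.
One is the effect on entanglement of a random measurement of one party~\cite{SVW}.
The other is the weak monotonicity of entropy.
The factorization behind \eqref{eq:other} is of the kind used by Lin, Kim and Hsieh~\cite{LKH} to prove an operator form of the latter.

\subsection{Conditions of Theorem~\ref{thm:main}}
The hypothesis $D/L\to\infty$ cannot be weakened to $D\ge L$, even when $N/L\to\infty$.
Repeat each of $K\ge4$ bits $n$ times, and use all sign changes and permutations that preserve the code.
This code is transitive, its rate is $1/n$, and it has $D=K-1\ge L$.
Yet its bit error probability is that of uncoded transmission.

In Theorem~\ref{thm:convex}b), at most the iterated logarithm in $\eta$ could be removed.
Indeed, $f(z)=\max_iz_i$ satisfies the hypotheses with $\delta=\sqrt{2\log N/N}$ and has $|\E\nabla f(Z)|^2=1/N$, while its variance has order $1/\log N$.

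\subsection{Other Rates and Channels}
At a fixed small rate $r$, Theorem~\ref{thm:main} bounds the limiting bit error probability by $C\eta(1/r)/\eps$.
It does not show that this probability vanishes.

By \eqref{eq:cap}, Theorem~\ref{thm:binary}b) reaches capacity on BMS channels with $\E\theta^4=o(\E\theta^2)$.
On an arbitrary sequence of BMS channels it reaches at least the fraction $1/(2\log2)\approx0.72$ of capacity.
Channels whose information arrives in rare, reliable outputs appear to call for a version of Theorem~\ref{thm:convex} for Poisson noise, which we have not proved.

\section{Conclusion}
A large group code reaches the Shannon limit, in the mean-square sense, once its symmetry dimension is much larger than the logarithm of its size.
For doubly transitive binary linear codes of growing dimension, this condition says only that the rate tends to $0$.
The proof follows the plan of~\cite{KKMPSU}, a sharp threshold located by an area theorem, and obtains the sharp threshold from convexity.

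\appendices
\section{Proof of Proposition~\ref{prop:overlap}}
\label{app:overlap}
In the complex case, $\beta=-\ip{\mathrm{i}m}{X}$.
Given $Y$, this has mean $0$ and variance at most $\|\Sigma\|\le|\Sigma|$.
By Proposition~\ref{prop:area}b), $\E\beta^2\le\sqrt{-h'(s)}$.
The Cauchy--Schwarz inequality then gives $\int_0^S\E\beta^2\,ds\le\sqrt S$.

To treat $\alpha$, fix $s>0$ and define
\[
\psi(a)\triangleq\log\sum_{v\in\cC}\exp\big(a\ip{X}{v}+\sqrt s\,\ip{Z}{v}\big).
\]
This function is convex in $a$, and $\psi'(s)=\alpha$.
It is $\sqrt s$-Lipschitz in $Z$, and its conditional law given $X$ does not depend on $X$.
Hence $\Var\psi(a)\le s$ by the Poincar\'e inequality.
Also, $\psi(s)$ equals $\sqrt s\ip{Y}{X}$ minus the logarithm of the posterior probability of $X$.
Therefore
\[
\E\psi(s)=s+H(s).
\]

Let $u>0$, and put
\[
t=\frac{(s+u)^2}s,\qquad\lambda=\frac s{s+u},\qquad Y'=\sqrt t\,X+Z.
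\]
Since $\lambda t=s+u$ and $\lambda\sqrt t=\sqrt s$,
\begin{align*}
\psi(s+u)&=\log\sum_{v\in\cC}e^{\sqrt t\ip{Y'}{v}}\\
&\qquad+\log\E\big[e^{(\lambda-1)\sqrt t\ip{Y'}{X}}\bigm|Y'\big].
\end{align*}
The first term has mean $t+H(t)$.
The variable $\sqrt t\ip{Y'}{X}$ is normal with mean and variance $t$.
By Jensen's inequality, the second term has mean at most $(\lambda-1)t+(\lambda-1)^2t/2$.
Thus
\[
\E\psi(s+u)\le s+u+H(t)+\frac{u^2}{2s}.
\]
Since $t\ge s+2u$, Proposition~\ref{prop:area}a) gives $H(t)\le H(s)-u\,h(s+2u)$.
Using $\E\alpha=1-h(s)$, we obtain
\[
\frac{\E\psi(s+u)-\E\psi(s)}u-\E\alpha\le h(s)-h(s+2u)+\frac u{2s}.
\]

By convexity, $u\alpha\le\psi(s+u)-\psi(s)$.
With the variance bound, this shows that
\[
\E(\alpha-\E\alpha)_+\le h(s)-h(s+2u)+\frac u{2s}+\frac{2\sqrt s}u.
\]
Since $|\alpha|\le1$, we have $\Var\alpha\le2\,\E|\alpha-\E\alpha|=4\,\E(\alpha-\E\alpha)_+$.
Taking $u=s^{3/4}$ gives, for $s\le S$,
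\[
\Var\alpha\le4\big(h(s)-h(s+2S^{3/4})\big)+10s^{-1/4}.
\]
The integral of the right side over $[0,S]$ is at most $22S^{3/4}$.

\section{Proof of Lemma~\ref{lem:contract}}
\label{app:contract}
We use the noncommutative Khintchine inequality~\cite{LPP} in the form given in~\cite[Sec.~3]{vH}.
If $M$ is a real symmetric matrix whose entries are centered and jointly Gaussian, and $p\ge1$ is an integer, then
\[
\E\tr M^{2p}\le(2p-1)^p\tr\big[(\E M^2)^p\big].
\]

Fix $j\in J$, and let $Q=(R[\xi])_{(j)}$.
Then
\[
\E QQ\T=R_{(j)}R_{(j)}\T,\qquad\E Q\T Q=R_{(j,k)}\T R_{(j,k)}.
\]
Both matrices have norm at most $\tau^2$ and trace $|R|^2$.
Apply the inequality to $M=\left(\begin{smallmatrix}0&Q\\Q\T&0\end{smallmatrix}\right)$ to get
\[
\E\tr(QQ\T)^p\le(2p)^p\tau^{2p-2}|R|^2.
\]
Let $P_j$ act on slot $j$ as the orthogonal projection onto the left singular vectors of $Q$ with singular value greater than $8\sqrt p\,\tau$.
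Then
\begin{align*}
\E|P_jR[\xi]|^2&\le(64p\tau^2)^{1-p}\,\E\tr(QQ\T)^p\\
&\le64p\,32^{-p}|R|^2\le32\cdot16^{-p}|R|^2.
\end{align*}

Set $R'=\prod_{j\in J}(I-P_j)\,R[\xi]$.
The projections act on different slots, so they commute.
A projection on another slot cannot increase $\|\cdot\|_j$.
Hence $\|R'\|_j\le8\sqrt p\,\tau$ for all $j\in J$.
Also $\E|R'|^2\le\E|R[\xi]|^2=|R|^2$.
Finally,
\[
\E|R[\xi]-R'|^2\le\sum_{j\in J}\E|P_jR[\xi]|^2\le32k\,16^{-p}|R|^2,
\]
which implies the last assertion.

\end{document}
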